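# EXACTLY EQUIVARIANT SPHERICAL CNNS ON MOVING GRIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spherical CNNs with pointwise nonlinearities are rotation equivariant in the continuum, but generally lose this property on a fixed grid. We show that for band-limited inputs the loss can be avoided, with only a constant factor more samples, by a grid that moves continuously with the signal. On the circle, this makes the regular nonlinearity of gauge CNNs exactly equivariant for every continuous activation: at band limit $B$ and quadrature degree $2B$, it is necessary and sufficient to take $3B$ samples. For homogeneous spaces of compact connected Lie groups, we construct moving quadrature rules of optimal order on all signals with finite stabilizer. On the sphere, we obtain gauge CNNs of any depth that are continuous and exactly SO(3) equivariant. They pass $O(L^2)$ local messages per layer at input band limit $L$, for fixed numbers of input channels and kernel points. The grid is precomputed once per input, independently of the network weights. For inputs that are $\eta$-far from having a rotational symmetry, it can be chosen with computation time and Lipschitz constant polynomial in $L$ and $1/\eta$. Finally, every moving spherical grid must be extremely irregular on some inputs.

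## 1 INTRODUCTION

Weather fields, sky maps and omnidirectional images are signals on the sphere, and a prediction made from them should rotate when the data does. In the continuum this is easy to arrange. A computer, however, evaluates nonlinearities at finitely many points, and no finite set of points is preserved by all rotations.

Kicanaoglu et al. (2019) asked for a spherical CNN that combines rotation equivariance with anisotropic local filters, linear cost and freedom in the choice of grid. Their gauge equivariant network meets the last three requirements, but has two equivariance errors. Its *regular nonlinearity* samples $N$ directions, and is proved gauge equivariant only up to $O(1/N)$. Its grid breaks SO(3) equivariance, which their quadrature scheme improves but does not restore.

In this paper we remove both errors by letting the samples depend on the signal. The obvious way to do so is to estimate a pose and rotate the grid into it. But the pose then jumps at some inputs, and blending rotated copies of a uniform grid to prevent this takes $\Omega(L^2)$ copies at band limit $L$ (Section 6.3). We instead pool the nodes of all copies and let them compete individually. A tie then costs one extra node rather than one extra grid. The result is an irregular point set with unrelated gauges at neighboring points, which is just what a gauge CNN can process.

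Our results, all for band-limited inputs, are as follows.

*(i)* We determine the exact size of a moving grid on the circle. This gives an explicit, exactly gauge equivariant regular nonlinearity with $3B$ samples (Theorem 1).

*(ii)* For every compact connected group, moving grids exist on all signals with finite stabilizer. For a fixed number of channels and quadrature degree at least the band limit, they are only a constant factor larger than fixed grids (Theorem 2).

*(iii)* On such a grid, a spherical gauge CNN with arbitrary continuous nonlinearities is continuous and exactly SO(3) equivariant, at linear cost per layer. Nearly axisymmetric inputs take three extra passes (Theorem 3). For inputs away from all rotational symmetries, the precomputation can be made polynomial in time and in Lipschitz constant (Theorem 4).

*(iv)* Every moving spherical grid puts $\Omega(L^2)$ nodes into a prescribed pixel-sized cap for some input (Theorem 5).

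## 2 RELATED WORK

**Spherical and Gauge CNNs.** Spectral networks (Cohen et al., 2018) compute convolutions exactly, but their pointwise activations alias. This remains so in recent models (Mulder et al., 2026). Local networks (Cohen et al., 2019; Kicanaoglu et al., 2019; Ocampo et al., 2023) have linear cost and approximate or discrete equivariance. Tensor product networks (Kondor et al., 2018) are exact, but use polynomial nonlinearities. For the regular nonlinearity, Franzen & Wand (2021) obtain exactness for polynomial activations by oversampling.

**Adaptive Sampling and Frames.** Input-dependent grids were used for discrete shifts by Chaman & Dokmanić (2021). The closest work is that of Inal & Cesa (2024), who learn a sampling matrix as an equivariant function of the input. Their layer is exactly equivariant. Its rows need not be point evaluations or form a quadrature rule, so it is not guaranteed to approximate the pointwise nonlinearity. Pozdnyakov & Ceriotti (2023) and Dym et al. (2024) obtain continuous equivariant models by weighted averaging over poses, at one network pass per pose. The latter also prove that continuous canonicalization is often impossible.

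**Quadrature and Sparsity.** Tchakaloff (1957) showed that a positive quadrature rule needs no more nodes than it has constraints. Theorem 2 is a smooth, equivariant, parametric version, up to constants. Theorem 1 uses the Toeplitz decomposition of Carathéodory, as in Pisarenko (1973). Our thinning step resembles sparsemax (Martins & Astudillo, 2016). That a generic cost limits degeneracy throughout a finite-dimensional family is a known principle; see Bernard & Contreras (2008). We also use templates as in max filtering (Cahill et al., 2022), and a dimension count as in Dym & Gortler (2022).

## 3 THEORY OF MOVING GRIDS

### 3.1 SIGNALS AND GRIDS

Let $G\subset \mathrm O(a)$ be compact and connected. Let $M$ be an orbit of dimension $d\ge1$ that spans $\mathbb R^a$, with its invariant probability measure. Write $\mathcal P_T$ for the restrictions to $M$ of polynomials of degree at most $T$, with the $L^2$ norm $|\cdot|$. Its dimension $D_T$ grows like $T^d$. On the circle, the sphere and SO(3), these are the usual signals of band limit $T$.

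Define $\phi_T(q)\in\mathcal P_T$ by $\langle P,\phi_T(q)\rangle=P(q)$. By homogeneity $|\phi_T(q)|^2=D_T$, so $\|P\|_\infty\le\sqrt{D_T}\,|P|$.

Inputs have $C$ channels and band limit $L\geq1$. They form the space $V=\mathcal P_L^C$, of dimension $n$. Let $X\subset V$ be the open set of signals with finite stabilizer. On the circle it excludes the constants, and on the sphere it excludes the axisymmetric signals.

**Definition.** A *moving grid of degree $T$ with $N$ nodes* is a weakly continuous map $f\mapsto\mu_f$ from $X$ to probability measures on $M$ with at most $N$ atoms, such that
$$\mu_{gf}=g\mu_f\quad(g\in G),\qquad \int P\,d\mu_f=\int_M P\quad(P\in\mathcal P_T).$$

Nodes may move, and may appear or disappear through zero mass. The restriction to $X$ is needed: at an axisymmetric signal, all nodes would have to lie on the axis.

### 3.2 EQUIVARIANCE AND ACCURACY

For a continuous activation $\sigma:\mathbb R^C\to\mathbb R$, define
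$$Z(f)=\int\sigma(f(q))\,\phi_L(q)\,d\mu_f(q).\tag{1}$$
This layer samples the signal, applies $\sigma$, and returns to Fourier coefficients. It is continuous and exactly equivariant on $X$.

If $T\ge2L$, it also has the usual accuracy guarantee of a fixed rule (Sloan, 1995):
$$|Z(f)-\mathrm{proj}_{\mathcal P_L}(\sigma\circ f)|\le 2\min_{P\in\mathcal P_{T-L}}\|\sigma\circ f-P\|_\infty .\tag{2}$$
Indeed, $F\mapsto\int F\phi_L\,d\mu_f$ agrees with the projection on $\mathcal P_{T-L}$. By Cauchy–Schwarz and exactness, both maps have norm at most one from the uniform norm to $L^2$.

## 4 AN EXACT REGULAR NONLINEARITY

A gauge feature of type $\rho_0\oplus\dots\oplus\rho_B$ is a signal on the circle with band limit $L=B$. Write $\hat\nu(k)=\int e^{-ik\theta}d\nu$. Every nonzero positive measure with at most $N$ atoms $\theta_j$ satisfies
$$(\hat\nu(1),\dots,\hat\nu(N))\ne0.\tag{3}$$
To see this, integrate $\prod_j(1-e^{i(\theta_j-\theta)})$, which vanishes on the atoms and has constant term one.

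It follows that a fixed grid $\nu$ works only for polynomial activations. Equivariance makes $\int\sigma(s+t\cos(\theta-\gamma))\,d\nu$ independent of $\gamma$. Choose $k\le N$ as in (3), mollify $\sigma$, and differentiate $k$ times at $t=0$. Since $\int\cos^k(\theta-\gamma)\,d\nu$ depends on $\gamma$, we get $\sigma^{(k)}=0$.

The same observation limits moving grids.

**Lemma 1.** *Let $U$ be an orthogonal representation of $\mathrm{SO}(2)$ of dimension $2m>0$ without nonzero fixed vectors. Let $x\mapsto\nu_x$ be a continuous equivariant map from its unit sphere to nonzero positive measures on the circle with at most $N$ atoms. If $\hat\nu_x(k)=0$ for $1\le k\le T$, then $N\ge T+m$.*

*Proof.* By (3), $N>T$ and $(\hat\nu_x(k))_{T<k\le N}$ never vanishes. Normalizing gives an equivariant map $S^{2m-1}\to S^{2(N-T)-1}$. For a large prime $p$, the group $\mathbb Z_p$ acts freely on both spheres. By the Borsuk–Ulam theorem for free actions (Dold, 1983), such a map cannot lower dimension. $\square$

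**Theorem 1.** *On the circle, a moving grid of degree $T$ with $N$ nodes exists if and only if $N\ge T+CB$.*

*Proof.* Necessity is Lemma 1, applied to the signals of mean zero. For sufficiency, put $N=T+CB$ and
$$A_f(z)=\prod_{j=1}^C\Big(1+\sum_{k=1}^B\hat f_j(k)z^k\Big),\qquad \frac1{A_f(z)}=\sum_{k\ge0}a_kz^k .$$
The $a_k$ obey a linear recurrence of order $CB$. If $a_{T+1},\dots,a_N$ all vanished, so would all later coefficients. Then $1/A_f$ would be a polynomial, which forces $f$ to be constant.

Let $S=(b_{j-k})_{0\le j,k\le N}$ be the Hermitian Toeplitz matrix with $b_k=0$ for $0\le k\le T$ and $b_k=a_k$ for $T<k\le N$. For $f\in X$ it is nonzero and traceless, so its least eigenvalue $-s$ is negative. Thus $I+S/s$ is positive semidefinite and singular.

Carathéodory's theorem (Grenander & Szegő, 1958, Ch. 4) states that such a Toeplitz matrix is the moment matrix of exactly one positive measure, which has at most $N$ atoms. Call it $\mu_f$. It has mass one and its moments $1,\dots,T$ vanish. Its moments up to order $N$ are continuous in $f$, so uniqueness and weak compactness give continuity.

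Rotating $f$ by $\gamma$ multiplies $a_k$ by $e^{-ik\gamma}$. This conjugates $S$ by a diagonal unitary matrix and leaves $s$ unchanged. Uniqueness now gives equivariance. $\square$

With $C=1$ and $T=2B$, Eq. (1) is a regular nonlinearity with $3B$ samples. Its nodes are roots of the polynomial given by a least eigenvector of $S$. By (2), it extends continuously to constant features by $Z(f)=\sigma(f)$. Discrete gauge convolutions are already exactly gauge equivariant, so with this nonlinearity the whole network is, on any grid or mesh.

## 5 MOVING QUADRATURE FOR COMPACT GROUPS

Beyond the circle we need a different construction. At a signal with stabilizer $H$, nodes come in $H$-orbits. For a representation $W$, with $H$-fixed subspace $W^H$, we therefore define
$$\kappa(W)=\max\{|H|\dim W^H: H\text{ is the stabilizer of some }f\in X\}.$$

**Theorem 2.** *For $T\ge L$ there is a moving grid of degree $T$ with*
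$$N=\kappa(V\oplus\mathcal P_{2T})=O(T^d+CL^d)$$
*nodes, where the constant depends only on $G$ and $M$. The map $f\mapsto\int F\,d\mu_f$ is smooth for every smooth $F$. On the sphere,*
$$N\le(2T+1)^2+C(L+1)^2+(C+1)\max(71,\ L^2/4+L).$$

Even a fixed rule of degree $T$ needs $D_{\lfloor T/2\rfloor}$ nodes, since otherwise the square of a nonzero element of $\mathcal P_{\lfloor T/2\rfloor}$ vanishes at all of them. The order is thus optimal for fixed $C$. We construct the grid below, and bound $\kappa$ in Appendix B.

### 5.1 POINT FAMILIES

A *point family* over a $G$-manifold $Y$ is a $G$-manifold $E$ with an equivariant local diffeomorphism $E\to Y$ whose fibers $E_y$ have bounded finite size. A *weight* is a smooth invariant function $w:E\to[0,1]$ that sums to one on each fiber and whose support is proper over $Y$.

By properness, near any $y_0$ the support of $w$ lies in the finitely many local sheets through $E_{y_0}$. Hence $y\mapsto\sum_{e\in E_y}w(e)F(e)$ is continuous, or smooth, whenever $F$ is.

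Every point family with nonempty fibers has a weight. For each $y$, choose an invariant compactly supported bump on $E$ that is positive somewhere on $E_y$. Combine these with a locally finite invariant partition of unity on $Y$, and normalize.

Our basic example is a family of poses. For $f\in X$, the map $g\mapsto g^{-1}f$ is an immersion. By Sard's theorem, $g\mapsto\langle t,g^{-1}f\rangle$ is a Morse function for almost every template $t\in V$. The tuples $(f,t_0,\dots,t_n)$ for which all $n+1$ templates fail form a semialgebraic set of dimension at most
$$n+(n+1)(n-1)<n(n+1).$$
So we can fix $t_0,\dots,t_n$ such that, for each $f\in X$, at least one succeeds. Put
$$\mathcal F=\{(f,i,g): g\text{ is a nondegenerate critical point of }g\mapsto\langle t_i,g^{-1}f\rangle\}.$$
The projection $\mathcal F\to X$ is onto, and is a local diffeomorphism by the implicit function theorem. Its fibers form a semialgebraic family of discrete sets, so they have bounded size. The action $k(f,i,g)=(kf,i,kg)$ is free.

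### 5.2 THINNING

The next lemma, proved in Appendix A, removes most points of a family while nearly preserving prescribed moments. Part (a) will select nodes, and part (b) will select messages.

**Lemma 2.** *Let $Y$ be a point family over $X$, and $E$ a point family over $Y$ with weight $w$. Let $\phi$ be a bounded smooth equivariant map from $E$ to a finite-dimensional orthogonal representation $\Pi$, with $\langle\mathbf 1,\phi\rangle=1$ for an invariant unit vector $\mathbf 1$. Let $0<r\le1/2$. There is a smooth invariant $\alpha:E\to[0,\infty)$, vanishing wherever $w$ does, such that*
$$\Big|\sum_{e\in E_y}(\alpha(e)-w(e))\phi(e)\Big|\le r\qquad(y\in Y).$$
*It can be chosen to satisfy the following.*

*(a) If $Y=X$, then $\alpha$ is nonzero at no more than $\kappa(V\oplus\Pi)$ points of each fiber.*

*(b) Suppose that $G$ acts freely on $Y$, that $\Pi=\mathbb R$, and that $Y'\subset Y$ is invariant and proper over $X$. Then for every $f$ and every $S\subset Y'_f$, $\alpha$ is nonzero at no more than $|S|+\kappa(V)$ points above $S$.*

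### 5.3 CONSTRUCTING THE GRID

Fix a finite positive quadrature rule of degree $2T$, with nodes $p_j$ and masses $m_j$; one exists by Tchakaloff's theorem. Let $E$ consist of the tuples $e=(f,i,g,j)$ with $(f,i,g)\in\mathcal F$. Give $e$ the position $q_e=gp_j$, and let $w(e)$ be $m_j$ times a weight on $\mathcal F$. This rule has degree $2T$, but too many nodes.

Apply Lemma 2(a) with $\Pi=\mathcal P_{2T}$, $\phi(e)=\phi_{2T}(q_e)$ and $r=1/(3D_T)$. At most $N$ nodes remain. To restore exactness, define an operator $\Gamma_f$ on $\mathcal P_T$ by
$$\langle\Gamma_fP,P'\rangle=\sum_{e\in E_f}\alpha(e)P(q_e)P'(q_e).$$
Since $|PP'|\le\sqrt{D_T}|P||P'|$, we have $\|\Gamma_f-I\|\le r\sqrt{D_T}\le1/3$. Hence $Q_f=\Gamma_f^{-1}1$ satisfies $\|Q_f-1\|_\infty\le\frac32rD_T=\frac12$. Set
$$\mu(e)=\alpha(e)Q_f(q_e),\qquad \mu_f=\sum_{e\in E_f}\mu(e)\delta_{q_e}.$$
For $P\in\mathcal P_T$ we get $\int P\,d\mu_f=\langle\Gamma_fQ_f,P\rangle=\int_M P$. The polynomial $Q_f$ is smooth and equivariant in $f$, so $\mu$ is a weight on $E$. Together with Appendix B, this proves Theorem 2. $\square$

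## 6 DISCRETE GAUGE CNNS WITH EXACT SO(3) EQUIVARIANCE

From now on $M=S^2$, $G=\mathrm{SO}(3)$, $T\ge\max(L,4)$ and $h=2\pi/T$. We first record that quadrature rules have no large holes. The argument is standard; see Reimer (2000).

**Lemma 3.** *If a probability measure $\mu$ is exact to degree $T$, then for every $p\in S^2$,*
$$\int(\langle p,q\rangle-\cos h)_+\,d\mu(q)\ \ge\ \frac{\cos\frac{2\pi}{T+1}-\cos h}{D_T}>0 .$$

*Proof.* Let $k=\lfloor(T+1)/2\rfloor$, and let $z$ be the largest zero of the Legendre polynomial $\ell_k$. Then $\arccos z\le\pi/(k+\frac12)\le2\pi/(T+1)$ (Szegő, 1975, Thm. 6.21.2). With $t=\langle p,q\rangle$, let $P$ be $\ell_k(t)/(t-z)$ scaled to norm one. Exactness and orthogonality give $\int(t-\cos h)P^2d\mu=z-\cos h$. Now use $P^2\le D_T$. $\square$

### 6.1 COMPUTING THE CONVOLUTION

Let $K$ be a gauge equivariant kernel supported in a disk of radius $R<\pi-h$. Following Kicanaoglu et al. (2019), we choose quadrature points $v\in\mathcal I$ in this disk, with weights $\omega_v$, and interpolate the features there. On nodes $e$ with positions $q_e$ and gauges, a layer computes
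$$u'(e)=\sum_{v\in\mathcal I}\sum_{e'}\omega_v\,\beta(e,v,e')\,K(v)\,\rho_{\rm in}(r_{e\leftarrow e'})\,u(e').\tag{4}$$
Here $r_{e\leftarrow e'}$ is parallel transport expressed in the gauges, and $\rho_{\rm in}$ is the input feature type. Each nonzero interpolation weight $\beta$ counts as one *message*.

We call $\beta$ *$h$-local* if each $\beta(e,v,\cdot)$ is a probability vector on nodes within distance $h$ of $\exp_{q_e}v$. Each interpolated value then differs from the true one by at most $h$ times the Lipschitz constant of the field transported to $q_e$. Thus (4) is a consistent discretization of the gauge convolution.

A network samples $f$ at the nodes, and alternates layers (4) with continuous maps applied at each node. From each final scalar channel $u$ it returns
$$\Phi(f)=\sum_e\mu(e)\,u(e)\,\phi_{L'}(q_e),$$
where $L'\le T/2$ is the output band limit. The case $L'=0$ is global average pooling.

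**Theorem 3.** *The grid of Theorem 2 has gauges and $h$-local interpolation weights, with at most $(|\mathcal I|+1)N$ messages, such that the following holds for every depth, all kernels and all continuous nonlinearities. The network $\Phi$ is continuous on $X$, smooth if the nonlinearities are, and*
$$\Phi(gf)=g\,\Phi(f)\qquad\text{for all }g\in\mathrm{SO}(3).$$
*After a modification near the axisymmetric signals, costing three extra passes on a fixed grid, these properties hold on all of $V$.*

*Proof.* Fix a gauge at each $p_j$. Give $e=(f,i,g,j)$ the image of that gauge under $g$. Let $Y=E\times\mathcal I$, on which $G$ acts freely, and let $Y'=\operatorname{supp}\mu\times\mathcal I$.

Consider the triples $(e,v,e')$ such that $e$ and $e'$ lie over the same signal, $\mu(e')>0$, and $q_{e'}$ is at distance less than $h$ from $\exp_{q_e}v$. These are open invariant conditions, so the triples form a point family over $Y$. Its fibers are nonempty by Lemma 3, so it has a weight.

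Thin this weight by Lemma 2(b) with $r=1/2$, and normalize on each fiber to obtain $\beta$. Only nodes of positive mass are used by the network. They receive at most $|\mathcal I|N+\kappa(V)\le(|\mathcal I|+1)N$ messages.

The input $e\mapsto f(q_e)$ is a smooth invariant function on $E$. The transporters are smooth, as $R+h<\pi$. They are invariant, as the gauges rotate with the nodes. By induction and Section 5.1, the features in every layer are continuous invariant functions on $E$, smooth if the nonlinearities are. Since $\phi_{L'}(gq)=g\phi_{L'}(q)$, the output is equivariant and has the stated regularity. Appendix C gives the extension to $V$. $\square$

For $T=2L$ and fixed $C$ and $|\mathcal I|$, this is $O(L^2)$ messages per layer on every input. The count excludes the final projection, and the work of building the grid and sampling $f$ on it. The last two are done once per input and serve all layers and all training steps.

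### 6.2 STABILITY AND PRECOMPUTATION

For $0<\eta\le1$, using the operator norm on matrices, let
$$X_\eta=\{f\in V:|f|=1,\ |gf-f|\ge\eta\|g-I\|\text{ for all }g\in\mathrm{SO}(3)\}.$$
Every unit signal with trivial stabilizer lies in some $X_\eta$. We write *poly* for a quantity bounded by a polynomial in $T$, $C$, $|\mathcal I|$ and $1/\eta$. Appendix D proves the following.

**Theorem 4.** *A random choice of parameters gives, with probability at least $1/2$ and simultaneously for all $f\in X_\eta$, an equivariant grid of degree $T$ with gauges and $h$-local interpolation weights, such that:*

*(a) there are at most $N'=2(n+D_{2T})$ nodes and $2(n+|\mathcal I|N')$ messages, and every network of Section 6.1 on this grid is exactly equivariant;*

*(b) the mass of each node is poly-Lipschitz in $f$, as are its position, gauge and interpolation weights where the mass is positive;*

*(c) these data can be computed in time polynomial in $T$, $C$, $|\mathcal I|$, $1/\eta$ and the number of digits required.*

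### 6.3 MOVING GRIDS ARE IRREGULAR

**Theorem 5.** *Let $L\ge2$. For every moving grid of degree $T$ and every $p\in S^2$, some $f\in X$ has at least $CL(L-1)/2$ nodes within distance $2h$ of $p$.*

*Proof.* Take $p$ as the north pole. Let $U\subset V$ be spanned, in each channel, by the real and imaginary parts of the harmonics $Y_l^m$ with $1\le m<l\le L$. Its dimension is $CL(L-1)$.

A nonzero harmonic of degree $l$ that is axisymmetric about $x$ has coefficients proportional to $\overline{Y_l^m(x)}$. We have $Y_l^l(x)\ne0$ off the poles and $Y_l^0(x)\ne0$ at the poles. Hence $U\setminus\{0\}\subset X$.

Multiply $\mu_f$ by $\vartheta(2h-\vartheta)_+$, where $\vartheta$ is the distance from $p$, and push it forward by longitude. The resulting measure on the circle is continuous in $f$ and equivariant under rotations about $p$. It is nonzero by Lemma 3, applied at a point at distance $h$ from $p$. Lemma 1, with no vanishing moments required, gives the claim. $\square$

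For $L\ge2$, the optimal number of nodes is therefore $\Theta(T^2+CL^2)$. Moreover, suppose that a moving grid mixes rotated copies of a fixed rule with boundedly many nodes in each cap of radius $2h$. Then some input needs $\Omega(L^2)$ copies.

## 7 CONCLUSION

For band-limited inputs, exact equivariance is compatible with continuity, arbitrary continuous activations, anisotropic local filters and linear cost per layer. What must be given up is the regularity of the grid.

Our spherical grids depend on the whole signal, and we have not tested them experimentally. Their time and Lipschitz bounds are polynomial but large, and are not established near symmetric inputs. A nearly linear-time construction remains open.

## A PROOF OF THE THINNING LEMMA

### A.1 A GENERIC COST

We use a cost $c=1/w+\xi$, where $\xi:E\to[0,1]$ is smooth and invariant, and $c=\infty$ where $w=0$. We claim that $\xi$ can be chosen with the following property.

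$(*)$ *Let $f\in X$ have stabilizer $H$. Let $y_1,\dots,y_s\in Y_f$ and $\lambda_1,\dots,\lambda_s\in\Pi^H$. Then the points $e\in E_{y_i}$ with $c(e)=\langle\lambda_i,\phi(e)\rangle$, taken over all $i$, meet at most $\dim V^H+s\dim\Pi^H$ orbits of $G$.*

Choose countably many invariant bumps $b_\nu\ge0$ on $E$, such that every neighborhood of every orbit contains the support of a bump positive on that orbit. Scale them so that $\sum b_\nu\le1$ and the series converges absolutely in $C^\infty$. Let $\xi=\sum\xi_\nu b_\nu$, with independent $\xi_\nu$ uniform on $[0,1]$.

Stabilizers fall into finitely many conjugacy classes. It therefore suffices to fix $H$, $s$, an integer $k>\dim V^H+s\dim\Pi^H$ and indices $i(1),\dots,i(k)$, and to show that the corresponding violation has probability zero.

Consider the tuples $(e_1,\dots,e_k)$ with $w(e_j)>0$ that lie in distinct orbits, above a common point of $X\cap V^H$. They form a manifold of dimension $\dim V^H$. Cover it by countably many open sets, on each of which there are $\nu_1,\dots,\nu_k$ with $b_{\nu_j}(e_l)>0$ exactly when $j=l$.

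On one such set, condition on all other $\xi_\nu$. The equations $c(e_j)=\langle\lambda_{i(j)},\phi(e_j)\rangle$ express $(\xi_{\nu_1},\dots,\xi_{\nu_k})$ as a smooth function of the tuple and the $\lambda_i$. This function has fewer than $k$ variables, so its image is a null set. This proves $(*)$.

### A.2 THE THINNED WEIGHTS

Let $m$ bound the size of the fibers of $E\to Y$, and put $\delta=r^2/(m+2)$. Let $\psi$ be smooth and nondecreasing, with $\psi(t)=0$ for $t\le0$ and $\psi(t)=t$ for $t\ge1$. For $y\in Y$ and $0<\varepsilon\le1$, solve for $\lambda\in\Pi$ in
$$\delta\lambda+\sum_{e\in E_y}\alpha_e\phi_e=\sum_{e\in E_y}w_e\phi_e,\qquad \alpha_e=\psi\Big(\frac{\langle\lambda,\phi_e\rangle-c_e}{\varepsilon}\Big).\tag{5}$$
The left side is the gradient of a $\delta$-strongly convex function of $\lambda$. The solution therefore exists and is unique, and hence equivariant.

As a function of $(e,\lambda,\varepsilon)$, $\alpha_e$ vanishes near every point with $w_e=0$, so it is smooth. By the implicit function theorem, the solution is smooth in $(y,\varepsilon)$.

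Write $s_e=\langle\lambda,\phi_e\rangle$. Pairing (5) with $\lambda$ gives $\delta|\lambda|^2=\sum(w_e-\alpha_e)s_e$. Terms with $w_e=0$ vanish. If $s_e\ge c_e+\varepsilon$, then $\alpha_e\ge1$ and the term is nonpositive. Otherwise, since $\alpha_es_e\ge0$, the term is at most $w_e(c_e+\varepsilon)\le1+2w_e$.

Thus $\delta|\lambda|^2\le m+2$, that is, $|\delta\lambda|\le r$. This is the required moment bound. Pairing (5) with $\mathbf 1$ now gives $\frac12\le\sum\alpha_e\le\frac32$. Consequently,
$$|\lambda|\le r/\delta,\qquad s_e\le c_e+2\varepsilon\ \text{ for all }e,\qquad s_e>c_e\ \text{ if }\alpha_e>0.\tag{6}$$
Call $e$ *active* if $\alpha_e>0$. By (6), $w$ is bounded away from zero on active points, uniformly in $\varepsilon$.

### A.3 COUNTING ACTIVE POINTS

Let $\lambda^*(y)$ be the point nearest to $\delta^{-1}\sum_{E_y}w_e\phi_e$ in the polyhedron
$$\{\lambda:\langle\lambda,\phi_e\rangle\le c_e\text{ for all }e\in E_y\}.$$
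It depends equivariantly on $y$. Call $e\in E_y$ a *contact* if $\langle\lambda^*(y),\phi_e\rangle=c_e$.

Suppose that $y_k\to y$ and $\varepsilon_k\to0$. For large $k$, all active points lie on the sheets through $E_y$. Along a subsequence, the set of active sheets is constant, and $\lambda$ and the $\alpha_e$ converge.

By (6), the limit $\lambda$ lies in the polyhedron and attains equality on the active sheets. The limit of the first equation in (5) is then the optimality condition for the nearest point, so $\lambda=\lambda^*(y)$. Thus the active points converge to distinct contacts. In particular, every $y$ has a contact.

Now fix $f$ with stabilizer $H$. In case (a), $\lambda^*(f)\in\Pi^H$. By $(*)$, there are at most $|H|(\dim V^H+\dim\Pi^H)\le\kappa(V\oplus\Pi)$ contacts.

In case (b), let $k(y)\ge1$ be the number of contacts above $y\in Y_f$. Let $y_1,\dots,y_s$ represent the $H$-orbits in $Y_f$. Since $G$ acts freely on $Y$, the points above them lie in distinct $G$-orbits. So $(*)$ gives $\sum_i(k(y_i)-1)\le\dim V^H$. For every $S\subset Y_f$, therefore,
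$$\sum_{y\in S}k(y)\le|S|+|H|\dim V^H\le|S|+\kappa(V).$$

The bounds of the lemma hold for all signals near $f$ and all sufficiently small $\varepsilon$. Otherwise, a sequence of violations would have a subsequence whose active points converge to too many contacts. In case (b), properness of $Y'$ ensures that the sets $S$ also converge, without changing size.

Finally, an invariant partition of unity on $X$ gives a smooth invariant function $\varepsilon(f)>0$ that is small enough at every $f$. Using it in (5) proves Lemma 2. $\square$

## B COUNTING INVARIANTS

Let $H$ be the stabilizer of some $f\in X$. We bound $|H|\dim\mathcal P_k^H$ for all $k$. Taking $k=L$ and $k=2T$ gives the estimates in Theorem 2.

### B.1 THE SPHERE

A rotation by $\theta$ has trace $|\sum_{j=0}^ke^{ij\theta}|^2$ on $\mathcal P_k$, and $|H|\dim\mathcal P_k^H$ is the sum of these traces over $H$.

Consider an axis of order $m$, and let $b$ be the remainder of $k+1$ modulo $m$. The traces of its $m$ rotations sum to
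$$m\,\#\{(j,j'):0\le j,j'\le k,\ j\equiv j'\!\!\pmod m\}=(k+1)^2+b(m-b).$$
So the identity contributes $(k+1)^2$, and each axis adds at most $\lfloor m^2/4\rfloor$.

We have $m\le L$, since otherwise $f$ would be axisymmetric. Cyclic and dihedral groups thus add at most $L^2/4+L$. The tetrahedral, octahedral and icosahedral groups add at most $11$, $26$ and $71$.

### B.2 GENERAL GROUPS

By Jordan's theorem, $H$ has an abelian subgroup of bounded index. A finite abelian subgroup of $G$ normalizes a maximal torus (Borel & Serre, 1953). Hence, for some maximal torus $\mathbb T$, the group $A=H\cap\mathbb T$ has index at most $J=J(G)$ in $H$.

Choose complex linear coordinates on $\mathbb R^a$ that diagonalize $\mathbb T$. Their characters are closed under inversion and generate the character lattice. The characters occurring in $f$ have word length at most $L$ and are trivial on $A$. They have full rank, since otherwise a subtorus would fix $f$.

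Reducing modulo the lattice they generate, we can extend every character of $A$ to one of word length at most $bL$. Here the integer $b$ depends only on $G\subset\mathrm O(a)$. So each of the $|A|$ characters is realized by a monomial of degree at most $bL$.

Multiplication by a monomial is injective on polynomial functions, because $M$ is a connected analytic manifold that spans $\mathbb R^a$. These monomials therefore give $|A|$ independent copies of $\mathcal P_k^A\otimes\mathbb C$ inside $\mathcal P_{k+bL}\otimes\mathbb C$. Hence
$$|H|\dim\mathcal P_k^H\le J|A|\dim\mathcal P_k^A\le JD_{k+bL}=O((k+L)^d).\qquad\square$$

## C AXISYMMETRIC INPUTS

Let $\Phi_0$ be the same network on a fixed rule of degree $T$ with at most $D_T$ nodes, using nearest-node interpolation. It is defined on all of $V$, and is $h$-local by Lemma 3.

Let $J_1,J_2,J_3$ be the infinitesimal rotations, and let $A(f)_{ij}=\langle J_if,J_jf\rangle$. Then $A(gf)=gA(f)g^{\top}$, and the kernel of $A(f)$ is the Lie algebra of the stabilizer. For nonconstant $f$, this kernel has dimension at most one. Put $\tau(f)=\lambda_{\min}(A)/\operatorname{tr}A$. By compactness, there is $\tau_0>0$ such that the least eigenvalue is simple whenever $\tau<\tau_0$.

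For such $f$, choose $g$ taking the polar axis to the least eigenspace. Let $z$ be the zonal part of $g^{-1}f$, and set
$$\Phi_1(f)=g\int_{O}k\,\Phi_0(k^{-1}z)\,dk,$$
where $O\subset\mathrm{SO}(3)$ is the group preserving the polar axis. Replacing $g$ by $gk_0$ with $k_0\in O$ leaves this unchanged. So $\Phi_1$ is well defined and equivariant. It is as regular as $\Phi_0$, since $g$ can locally be chosen smoothly. As $k^{-1}z$ takes at most two values, it costs two passes and a zonal projection.

Let $\bar f$ be the mean of $f$, and let $\Phi_2(f)$ be the mean of $\Phi_0(\bar f)$. This costs one pass.

Take $0<\zeta<\tau_0$ and a smooth cutoff $0\le\chi\le1$, equal to one on $[0,\frac12]$ and zero on $[1,\infty)$. With $\chi_1=\chi(\tau/\zeta)$ and $\chi_2=\chi(\operatorname{tr}A/\zeta)$, define
$$\tilde\Phi=\chi_2\Phi_2+(1-\chi_2)\big(\chi_1\Phi_1+(1-\chi_1)\Phi\big).$$
Each coefficient vanishes near the set where its term is undefined. Hence $\tilde\Phi$ is equivariant on all of $V$, with the required regularity. This completes the proof of Theorem 3. $\square$

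The modification also preserves accuracy. Where the new terms are used, we have $|f-gz|^2\le\zeta\operatorname{tr}A$ and $|f-\bar f|^2\le\zeta$, respectively. Suppose that $\Phi$ and $\Phi_0$ approximate a continuous equivariant operator on a centered ball. Then $\tilde\Phi$ obeys the same error bound, up to a term that vanishes with $\zeta$.

## D PROOF OF THE STABILITY BOUNDS

We repeat the construction with well-conditioned poses and constant random costs.

**Poses.** For $t$ and $f$ in the unit ball of $V$ and a positive integer $b$, define the $3\times3$ matrix
$$A_t(f)=\frac{\int g\,(2+\langle t,g^{-1}f\rangle)^b\,dg}{\int(2+\langle t,g^{-1}f\rangle)^b\,dg}.$$
Then $A_t(gf)=gA_t(f)$, and $A_t$ is $2b$-Lipschitz. We claim that for $b=$ poly, fixed $f\in X_\eta$ and uniformly random $t$, this matrix is within $1/8$ of SO(3) with probability at least $1/2$.

We use a volume argument of Alexandrov–Bakelman–Pucci type. Put $\gamma=1/(2n)$. Consider all $t=t_0+\gamma y$, where $|t_0|\le1-\gamma$ and $y$ maximizes $\langle t_0,\cdot\rangle$ on the orbit of $f$. Two such pairs satisfy $\langle t_0-t_0',y-y'\rangle\ge0$. So $t\mapsto t_0$ is well defined, 1-Lipschitz and onto. These $t$ therefore fill a fraction at least $(1-\gamma)^n\ge1/2$ of the ball.

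For such $t$, with $y=g_*^{-1}f$,
$$\langle t,y-g^{-1}f\rangle\ge\tfrac\gamma2|y-g^{-1}f|^2\ge\tfrac{\gamma\eta^2}2\|g-g_*\|^2 .$$
Let $\Delta=\gamma\eta^2/800$. The left side is at least $\Delta$ when $\|g-g_*\|\ge1/20$. It is at most $\Delta/2$ on a set of Haar measure $\Omega((\Delta/L)^3)$. The first region thus has relative mass $O((L/\Delta)^3(1-\Delta/6)^b)$ in the integrals, which proves the claim.

Take a $1/(16b)$-net of $X_\eta$ with at most $(48b)^n$ points, and draw $O(n\log b)$ templates $t_i$. With probability at least $5/6$, every net point has a successful template. Then every $f\in X_\eta$ has some $A_{t_i}(f)$ within $1/4$ of SO(3).

Give pose $i$ a weight proportional to $(\frac12-\operatorname{dist}(A_{t_i}(f),\mathrm{SO}(3)))_+$. Where this is positive, let $g_i(f)$ be the polar factor of $A_{t_i}(f)$. The weights are invariant, the poses are equivariant, and both are poly-Lipschitz.

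**Nodes.** Follow Section 5.3 with a product Gauss rule. The candidates now have labels $e=(i,j)$ in a fixed set of poly size. In (5), take $\psi(t)=t_+$ and independent constants $\xi_e$, uniform on $[0,1]$. The bounds (6) still hold, so $|\lambda|\le$ poly, and active points have $w_e\ge1/$poly.

Choose nets for $f$ and $\lambda$ of mesh $\varepsilon/$poly. If $k$ labels are active for some $f$, then at the nearest net points each of them satisfies
$$|\xi_e+1/w_e-\langle\lambda,\phi_e\rangle|\le3\varepsilon .$$
By a union bound, this has probability at most
$$(\mathrm{poly}/\varepsilon)^{n+D_{2T}}\,\mathrm{poly}^k\,(6\varepsilon)^k .$$
For $k=2(n+D_{2T})$ and a suitable $\varepsilon=1/$poly, it is below $1/6$.

For fixed $\lambda$ with $|\lambda|\le r/\delta$, the terms $\alpha_e$ and $\alpha_e\phi_e$ are poly-Lipschitz in $f$. This remains true where a pose disappears, since they vanish unless $w_e\ge1/$poly. Strong convexity then makes the solution of (5) poly-Lipschitz. The correction $Q_f$ preserves this, because $\|\Gamma_f^{-1}\|\le3/2$.

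**Messages.** Condition on the choices so far. For a pair $(e,v)$, give $e'$ a weight proportional to
$$\mu(e')\,(\langle\exp_{q_e}v,q_{e'}\rangle-\cos h)_+ .$$
By Lemma 3 the normalizer is at least $1/$poly. These weights are therefore poly-Lipschitz wherever $e$ is defined, which includes a $1/$poly-neighborhood in $X_\eta$ of the signals at which it is active.

Apply (5) with $\Pi=\mathbb R$ and a fresh independent $\xi$ for each triple, and normalize. For a set of $s$ pairs with active nodes, the nets cover $f$ and $s$ scalars $\lambda$. The same union bound shows that some such set has $2(n+s)$ active triples with probability at most $(\mathrm{poly}\cdot\varepsilon)^{n+s}$. For a new $\varepsilon=1/$poly, the sum over $s$ is below $1/6$. The Lipschitz bound follows as before, and equivariance follows as in Theorem 3. This proves (a) and (b).

**Time.** The integrands defining $A_t$ have band limit at most $bL+1$ on SO(3), so a product rule of poly size integrates them exactly. Each instance of (5) minimizes a strongly convex function with Lipschitz gradient and poly condition number. Gradient descent solves it in poly steps per digit. What remains is well-conditioned linear algebra of poly size. This proves (c), and Theorem 4. $\square$
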